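# On symmetry in the alternating least squares approximation of tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine when the alternating least squares method, applied without constraints to a symmetric or partially symmetric tensor, delivers a symmetric approximation. For tensors with symmetric slices this behavior was conjectured by Carroll and Chang in 1970. We prove that it occurs for almost all tensors and starting points exactly when the rank is one and the symmetry group is generated by transpositions. We also extend Banach's theorem on symmetric multilinear forms from global to local maxima. For higher rank we show that the optimum itself can be nonsymmetric. We construct open sets of tensors with symmetric slices, of tensors with positive definite slices, and of fully symmetric tensors, for which unconstrained rank one terms give a strictly smaller error than the same number of symmetric terms.

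## 1 Introduction

This paper concerns the approximation of a real $d$-mode tensor $\mathcal T\in\mathbb R^{m_1\times\dots\times m_d}$, with $d\ge3$ and all $m_i\ge 2$, by a sum of $r$ rank one tensors.

We use the notation of [9]. Thus $[m]=\{1,\dots,m\}$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm of vectors, matrices and tensors. The contraction of $\mathcal T$ with a tensor $\mathcal X$ on the modes of $\mathcal X$ is $\mathcal T\times\mathcal X$. The *alternating least squares* (ALS) method decreases
$$\Big\|\mathcal T-\sum_{s\in[r]}x_{1,s}\otimes\dots\otimes x_{d,s}\Big\|^2\tag{1.1}$$
by minimizing over $x_{i,1},\dots,x_{i,r}$ for $i=1,\dots,d$ in turn, and repeating.

To describe the problem, let $d=3$ and suppose that the slices $S_k=[t_{i,j,k}]_{i,j}$ are symmetric. One then wants an approximation in which $x_{1,s}$ and $x_{2,s}$ are proportional. ALS ignores this requirement. When Carroll and Chang [5] introduced the method, they claimed that the requirement is nevertheless met at convergence. The same practice is common for fully symmetric tensors [14]. For $r=1$, Friedland, Mehrmann, Pajarola and Suter [9] found in their experiments that randomly started ALS returns symmetric approximations, confirming an observation of Van Dooren.

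The usual explanation is that a *best* rank one approximation of a symmetric tensor can be chosen symmetric. This is a theorem of Banach [1], see also [8] and, for partial symmetry, [10]. But ALS need not find a best approximation [7], and nonsymmetric stationary points do exist. Ten Berge and Kiers [18] gave nonsymmetric stationary points for positive semidefinite slices, and nonsymmetric global minima for indefinite slices. Bennani Dosse and ten Berge [2] showed that for $r=1$ the former are saddle points. For exact fits, nonsymmetric solutions occur when the decomposition is not unique, but no case without a symmetric solution was found in [19]. As far as we know, it has remained open whether ALS can fail on more than a null set of data and starting points, and whether symmetric terms can be strictly worse at the optimum. For fully symmetric tensors the second question is discussed in [6, 11].

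We answer both questions. For $r=1$ we prove that ALS converges to a symmetric approximation, for almost every symmetric or partially symmetric tensor and almost every starting point (Theorem 5). For positive semidefinite slices no tensor is excluded (Theorem 4). We then show that this is the only case. For every $r\ge2$, and for every group of mode permutations that is not generated by transpositions, ALS fails on an open set of tensors and starting points (Theorem 7).

For $r\ge2$ the failure cannot be blamed on local minima. We give open sets of tensors whose best rank $r$ approximations exist and are all nonsymmetric. This happens for symmetric slices and every $r\ge2$ (Theorem 8), and for positive definite slices and every $r\ge5$ (Theorem 9). Finally, there is an open set of fully symmetric $15\times15\times15$ tensors that are strictly closer to the sums of 29 rank one tensors than to the sums of 29 symmetric ones (Theorem 11). Examples whose rank is smaller than their symmetric rank [16, 21] do not by themselves give such a gap, since these sets of sums are not closed.

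The paper is organized as follows. Section 2 collects basic facts. In section 3 we treat ALS for rank one, and in section 4 we classify the local maxima for every symmetric tensor. Section 5 deals with higher rank and other groups, and section 6 with best approximations. Section 7 contains our conclusions. In an Appendix we prove that ALS avoids strict saddle points.

## 2 Basic facts on rank one approximation and ALS

Let $\mathrm S(\mathbf m)$ be the product of the unit spheres of $\mathbb R^{m_1},\dots,\mathbb R^{m_d}$. For $r=1$, minimizing (1.1) amounts to maximizing
$$f(X)=f_{\mathcal T}(X):=\langle\mathcal T,\otimes_{i\in[d]}x_i\rangle,\qquad X=(x_1,\dots,x_d)\in\mathrm S(\mathbf m).$$
The point $X$ is critical, with value $\lambda=f(X)$, if and only if
$$\mathcal T\times(\otimes_{j\ne i}x_j)=\lambda x_i,\qquad i\in[d].\tag{2.1}$$
Let $M_{ij}$ be the $m_i\times m_j$ matrix $\mathcal T\times(\otimes_{l\ne i,j}x_l)$. The Hessian $H$ at a critical point acts on tangent vectors $\xi=(\xi_1,\dots,\xi_d)$, $\xi_i\perp x_i$, by
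$$(H\xi)_i=(I-x_ix_i^\top)\sum_{j\ne i}M_{ij}\xi_j-\lambda\xi_i.\tag{2.2}$$
A critical point with $\lambda>0$ is a *second order point* if $H$ is negative semidefinite, and a *strict saddle* otherwise.

Let $\mathcal T\neq0$. One ALS sweep $\Phi$ replaces $x_i$ by the normalized left side of (2.1), for $i=1,\dots,d$ in turn. It is a smooth self-map of
$$\Omega:=\{X\in\mathrm S(\mathbf m):\mathcal T\times(\otimes_{j\ge2}x_j)\ne0\},$$
which is open and of full measure. We use the theorem of Uschmajew [20] that for every $X\in\Omega$ the sequence $\Phi^k(X)$ converges to a critical point. The value there is positive, because $f$ is positive after the first update and never decreases.

The next lemma is a case of the inertia theorem for the Gauss–Seidel iteration in the Appendix of [9]. We include a short proof.

**Lemma 1.** *Let $X$ be a critical point with $\lambda>0$, and let $K=D\Phi(X)$. If $X$ is a strict saddle, then the spectral radius of $K$ exceeds $1$. If $H$ is negative definite, then it is less than $1$.*

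**Proof.** Write $H=L+L^\top-\lambda I$ with $L$ strictly block lower triangular. Differentiating the sweep gives $(\lambda I-L)K=L^\top$. Hence $\delta=K\xi-\xi$ satisfies $(\lambda I-L)\delta=H\xi$. For $q(\xi)=\xi^\top H\xi$ we obtain
$$q(K\xi)=q(\xi)+\lambda\|\delta\|^2\ge q(\xi)+c\|H\xi\|^2\ge q(\xi)+c'|q(\xi)|$$
with constants $c,c'>0$. If $q(\xi)>0$, then $q(K^k\xi)$ grows geometrically. If $H$ is negative definite, then $K$ is a contraction in the norm $\sqrt{-q}$. $\Box$

**Proposition 2.** *For every $\mathcal T\ne0$ and almost every starting point, the limit of ALS is a second order point.*

This is proved in the Appendix.

We also use standard facts on semialgebraic sets [3, Chapter 2]. Such a set $A$ is a finite union of smooth manifolds, semialgebraic maps do not increase dimension, and
$$\dim(\overline A\setminus A)<\dim A\quad\text{if }A\ne\emptyset.\tag{2.3}$$

## 3 The ALS method for rank one

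Let $G$ be a group of permutations of $[d]$ that only exchange modes of equal size. Denote by $\mathrm{Sym}_G$ the space of $G$-invariant tensors. Write $i\sim j$ if $i=j$ or the transposition $(i\,j)$ lies in $G$. This is an equivalence relation, and we call its classes *blocks*. The group $G$ permutes the blocks and contains every permutation that preserves each block. It is generated by transpositions exactly when it contains nothing else. This case covers both symmetric tensors and tensors with symmetric slices.

Suppose that $\mathcal T$ is symmetric in the modes $i,j$, and that $X$ is a critical point with $x_i\ne\pm x_j$. Put $g=x_i^\top x_j$. The matrix $M=M_{ij}$ is symmetric, with $Mx_j=\lambda x_i$ and $Mx_i=\lambda x_j$. Hence $f$ is constant on the curve
$$(x_i,x_j)\mapsto\frac{(x_i+tx_j,\ x_j+tx_i)}{\sqrt{1+2gt+t^2}},\tag{3.1}$$
along which the other vectors are kept fixed. This observation is familiar from proofs of Banach's theorem. We need its consequence for the Hessian, which extends the result of [2].

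**Lemma 3.** *In this situation, let $P$ be the orthogonal projection onto $\mathrm{span}(x_i,x_j)$, viewed as a tensor in the modes $i,j$. Let $\nu$ be the tangent vector with $\nu_i=x_j-gx_i$, $\nu_j=x_i-gx_j$ and all other components zero. If $X$ is a second order point, then $H\nu=0$ and*
$$\mathcal T\times\big(P\otimes(\otimes_{l\ne i,j,k}x_l)\big)=0\quad\text{for all }k\ne i,j.\tag{3.2}$$

**Proof.** We have $M\nu_j=\lambda\nu_i$ and $M\nu_i=\lambda\nu_j$. So $(H\nu)_i=(H\nu)_j=0$, and $\nu^\top H\nu=0$. Since $H$ is semidefinite, $H\nu=0$.

Let $w_k$ be the left side of (3.2). The symmetric part of $\nu_i\otimes x_j+x_i\otimes\nu_j$ is $(1-g^2)P$. Therefore
$$0=(H\nu)_k=(1-g^2)(I-x_kx_k^\top)w_k.$$
Moreover $x_k^\top w_k=\operatorname{tr}(MP)=0$, because $M$ has the eigenvalues $\pm\lambda$ on $\mathrm{span}(x_i,x_j)$. Thus $w_k=0$. $\Box$

**Theorem 4.** *Let $\mathcal T\ne0$ be symmetric in the modes $i,j$. For almost every starting point, the limit of ALS satisfies $x_i=\pm x_j$ or (3.2). If $d=3$ and the slices $S_k$ are positive semidefinite, then $x_1=\pm x_2$ for almost every starting point.*

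**Proof.** The first claim combines Proposition 2 and Lemma 3. For $d=3$, condition (3.2) says that $\operatorname{tr}(S_kP)=0$ for all $k$. For semidefinite slices this gives $S_kP=0$, which contradicts $\lambda>0$. $\Box$

We now show that the second alternative does not occur for generic tensors. Results for generic tensors without symmetry, such as [13], do not apply, since $\mathrm{Sym}_G$ is a null set. For iterations that update two vectors by a singular value decomposition, see [12].

**Theorem 5.** *Let $G$ be generated by transpositions. For almost every $\mathcal T\in\mathrm{Sym}_G$ the following hold.*

1. *At every second order point, $\otimes_{i\in[d]}x_i\in\mathrm{Sym}_G$ and $H$ is negative definite.*
2. *From almost every starting point, ALS converges linearly to a strict local maximum of $f$, and the corresponding approximation lies in $\mathrm{Sym}_G$.*

**Proof.** The pairs $(\mathcal T,X)\in\mathrm{Sym}_G\times\mathrm S(\mathbf m)$ with $X$ critical for $f_{\mathcal T}$ form an algebraic set. Split it into finitely many smooth manifolds. By Sard's theorem, almost every $\mathcal T$ is a regular value of the projection of each of them to $\mathrm{Sym}_G$.

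Fix such a $\mathcal T$ and a second order point $X$. For every $\mathcal S\in\mathrm{Sym}_G$ there is a smooth curve of such pairs through $(\mathcal T,X)$ with a velocity of the form $(\mathcal S,\xi)$. Differentiating the critical point equation gives $H\xi+\operatorname{grad}f_{\mathcal S}(X)=0$. Hence
$$\operatorname{grad}f_{\mathcal S}(X)\perp\ker H\quad\text{for all }\mathcal S\in\mathrm{Sym}_G.\tag{3.3}$$
Suppose that $i\sim j$ and $x_i\ne\pm x_j$. Then $\nu\in\ker H$ by Lemma 3. Take $\mathcal S=\otimes_lv_l$, where $v_l$ depends only on the block of $l$, and $v_l^\top x_l\ne0$ for all $l$. Then
$$\langle\operatorname{grad}f_{\mathcal S}(X),\nu\rangle=(1-g^2)\|Pv_i\|^2\prod_{l\ne i,j}v_l^\top x_l\ne0,$$
contrary to (3.3). So $x_i=\pm x_j$ whenever $i\sim j$.

It remains to show that $H$ is nonsingular. This is unaffected by changing signs of the $x_i$. So we may consider critical points in the manifold $\Delta\subset\mathrm S(\mathbf m)$ of tuples that are constant on blocks. The map $X\mapsto\otimes_ix_i$ is an immersion of $\Delta$ into $\mathrm{Sym}_G$. Hence the tensors for which a given $X\in\Delta$ is critical form a subspace of codimension at least $\dim\Delta$. On this subspace $\det H$ is a nonzero polynomial, since $H=-I$ for $\mathcal T=\otimes_ix_i$. Thus the pairs $(\mathcal T,X)$ with $X\in\Delta$ a degenerate critical point form a semialgebraic set of dimension less than $\dim\mathrm{Sym}_G$. Its projection is a null set, which proves 1.

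Claim 2 follows from claim 1, Proposition 2 and Lemma 1. $\Box$

## 4 Local maxima for an arbitrary symmetric tensor

Some tensors have to be excluded in Theorem 5. For orthonormal $e_1,e_2$ put $e(\theta)=\cos\theta\,e_1+\sin\theta\,e_2$. The symmetric tensor $\mathcal H_d:=\operatorname{Re}\,(e_1+\sqrt{-1}\,e_2)^{\otimes d}$ satisfies
$$\langle\mathcal H_d,\otimes_{i\in[d]}e(\theta_i)\rangle=\cos(\theta_1+\dots+\theta_d).$$
For this tensor ALS stops after one update, almost always at a nonsymmetric point.

We show that this example accounts for all nonsymmetric local maxima. For global maxima, the fact that the vectors lie in a plane is due to Carando and Rodríguez [4], see also [8].

**Theorem 6.** *Let $\mathcal T$ be symmetric, and let $X$ be a local maximum of $f$ with value $\lambda>0$. Then either $x_i=\pm x_1$ for all $i$, or the $x_i$ span a plane that has an orthonormal basis $e_1,e_2$ with*
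$$\mathcal T\times\big(\otimes_{i=2}^de(\theta_i)\big)=\lambda\,e(-\theta_2-\dots-\theta_d)\quad\text{for all }\theta_2,\dots,\theta_d.\tag{4.1}$$
*In both cases $\lambda$ is the value of a critical point whose vectors agree up to sign.*

**Proof.** Every point close to a local maximum and with the same value is again a local maximum. Hence small moves (3.1) lead from local maxima to local maxima.

We first show that any three of the vectors, say $x,y,z$, are linearly dependent. Contracting $\mathcal T$ with the other vectors, we may assume that $d=3$. Put $u\circ v=\mathcal T\times(u\otimes v)$, and suppose that $V=\mathrm{span}(x,y,z)$ has dimension three.

Let $(x_t,y_t,z)$ be given by (3.1), with $t$ small. Applying (3.2) to the pair $x_t,z$ gives
$$w\circ w=-\|w\|^2\,z\circ z,$$
where $w$ is the projection of $x+ty$ onto $z^\perp$. The multiples of these vectors $w$ fill an open part of the plane $V\cap z^\perp$, so the identity holds on the whole plane. The sum of $u\circ u$ over an orthonormal basis of $V$ does not depend on the basis, and we have just found that it equals $-z\circ z$. Exchanging the roles of the three vectors yields $x\circ x=y\circ y=z\circ z$.

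For the pair $x,y$, condition (3.2) reads $x\circ x+y\circ y=2\lambda(x^\top y)z$. Together with the same condition for $x,z$, this gives
$$\lambda(x^\top y)z=x\circ x=\lambda(x^\top z)y.$$
Hence $x^\top y=0$. The same conclusion applies to the local maximum $(x_t,y_t,z)$. But $x_t^\top y_t=2t/(1+t^2)$, a contradiction.

So if the $x_i$ are not all parallel, they span a plane. Write $x_i=e(\phi_i)$, with the basis rotated so that $\sum_i\phi_i=0$. For a nonparallel pair, the move (3.1) replaces $(\phi_i,\phi_j)$ by $(\phi_i+s,\phi_j-s)$, and every small $s$ occurs. The nonparallel pairs form a connected graph on $[d]$. Performing moves along the edges of a spanning tree, we reach every $\theta$ near $\phi$ with $\sum_i\theta_i=0$. All these points are critical with value $\lambda$. Thus (4.1) holds on an open set, and by analyticity everywhere. In particular $(e_1,\dots,e_1)$ is critical with value $\lambda$. $\Box$

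## 5 Higher rank and other symmetries

We say that a run of ALS *restores the symmetry* if the distance of its approximations from $\mathrm{Sym}_G$ tends to zero. If a least squares problem has several solutions, any of them may be chosen.

**Theorem 7.** *Let $d\ge3$, $r\ge1$ and $m_1=\dots=m_d=n\ge d+r-1$, and let $G$ be nontrivial. Then ALS with $r$ terms restores the symmetry for almost every $\mathcal T\in\mathrm{Sym}_G$ and almost every starting point if and only if $r=1$ and $G$ is generated by transpositions. In all other cases there are nonempty open sets of tensors in $\mathrm{Sym}_G$ and of starting points for which the approximations stay bounded away from $\mathrm{Sym}_G$.*

**Proof.** Sufficiency is Theorem 5. For the other cases, call a tuple $\mathbf X=(\mathcal X_1,\dots,\mathcal X_r)$ of tensors of rank at most one a *state*. Put $F(\mathbf X)=\|\mathcal T-\sum_s\mathcal X_s\|^2$. It suffices to find $\mathcal T\in\mathrm{Sym}_G$, a bounded open set $O$ of states and a number $\gamma$ such that

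- $F<\gamma$ somewhere in $O$;
- $F>\gamma$ on $\partial O$, and at every state in $\overline O$ whose sum lies in $\mathrm{Sym}_G$.

By compactness these conditions persist under small changes of $\mathcal T$. In an ALS step the error is convex on the segment from the old to the new factors, so it never exceeds its initial value there. Hence a run that starts in $O\cap\{F<\gamma\}$ cannot cross $\partial O$. It stays in the compact set $\overline O\cap\{F\le\gamma\}$, where no sum lies in $\mathrm{Sym}_G$.

*Case 1: $G$ is not generated by transpositions.* Number the blocks $1,\dots,p$, and let $b(i)$ be the block of $i$. Put
$$\mathcal E_1=\otimes_ie_{b(i)},\qquad\mathcal E_s=e_{p+s-1}^{\otimes d}\quad(2\le s\le r).$$
The $G$-orbit of $\mathcal E_1$ has further members. Each of them differs from $\mathcal E_1$ in at least three factors. Otherwise some element of $G$ would exchange two singleton blocks $\{i\},\{j\}$ and preserve all other blocks, which forces $(i\,j)\in G$.

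Let $\mathcal R$ be the sum of these further members, and let $\mathcal T=\mathcal R+\sum_s\mathcal E_s$. With $\rho^2=\sum_s\|\mathcal X_s-\mathcal E_s\|^2$ we have $F=\|\mathcal R\|^2+\rho^2+O(\rho^3)$. Since $\sum_s\mathcal E_s\notin\mathrm{Sym}_G$, a small ball around $(\mathcal E_1,\dots,\mathcal E_r)$ serves as $O$.

*Case 2: $G$ is generated by transpositions and $r\ge2$.* We couple two copies of the example of section 4. Assume that $[k]$ is a block, $k\ge2$, and let $\mathcal H=\mathcal H_k\otimes e_1^{\otimes(d-k)}$, a tensor on $\mathbb R^2$. Its best rank one approximations form the torus
$$\mathcal M=\{e(\theta_1)\otimes\dots\otimes e(\theta_k)\otimes e_1^{\otimes(d-k)}:\ \theta_1+\dots+\theta_k=0\}.$$
Only finitely many points of $\mathcal M$ are $G$-invariant, and $\mathcal V=e_1^{\otimes d}$ is one of them. Put
$$\mathcal L=(2-\eta)\mathcal V,\qquad E(\mathcal X,\mathcal Y)=\|\mathcal X+\mathcal Y-\mathcal L\|^2\quad(\mathcal X,\mathcal Y\in\mathcal M).$$
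Since $\mathcal X+\mathcal Y=2\mathcal V$ only for $\mathcal X=\mathcal Y=\mathcal V$, we can fix a small $\eta>0$ such that $E\ge\eta^2$ on all invariant pairs. On the other hand, the angles $(s,-s,0,\dots,0)$ and $(-s,s,0,\dots,0)$ with $4\sin^2s=\eta$ give a pair with $E=\eta^2/2$.

Embed $\mathbb R^2$ isometrically in $\mathbb R^n$ by
$$J_1=[e_1,e_2],\qquad J_2=\varepsilon[e_1,e_2]+\sqrt{1-\varepsilon^2}\,[e_3,e_4],$$
so that $J_1^\top J_2=\varepsilon I$. Let these maps act on all modes of a tensor, and define
$$\mathcal T=\frac{J_1(\mathcal H+\varepsilon^d\mathcal L)+J_2(\mathcal H+\varepsilon^d\mathcal L)}{1+\varepsilon^d}+\sum_{s=5}^{r+2}e_s^{\otimes d}\in\mathrm{Sym}_G.$$
The states $(J_1\mathcal X,J_2\mathcal Y,e_5^{\otimes d},\dots,e_{r+2}^{\otimes d})$ with $\mathcal X,\mathcal Y\in\mathcal M$ form a compact manifold $N_\varepsilon$. It is obtained from $N_0$ by rotating the second term. We note three facts.

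(i) On $N_\varepsilon$ we have $F=c_\varepsilon+\varepsilon^dE$ with a constant $c_\varepsilon$. Indeed, $\langle\mathcal T,J_s\mathcal X\rangle=1+\varepsilon^d\langle\mathcal L,\mathcal X\rangle$ and $\langle J_1\mathcal X,J_2\mathcal Y\rangle=\varepsilon^d\langle\mathcal X,\mathcal Y\rangle$.

(ii) On $N_\varepsilon$ the gradient of $F$ is $O(\varepsilon^{d-1})$. Indeed, the residual is $J_1(\mathcal H-\mathcal X)+J_2(\mathcal H-\mathcal Y)+O(\varepsilon^d)$. A variation of one factor of $J_1\mathcal X$ is orthogonal to the first summand, by optimality of $\mathcal X$. Its inner product with the second summand contains $d-1$ factors $\varepsilon$. The other terms of the state are treated in the same way.

(iii) For $\varepsilon=0$ the Hessian of $F$ is positive definite normal to $N_0$. Indeed, the $r$ summands of $\mathcal T$ are then supported on orthogonal subspaces. So $F$ is the sum of $r$ separate rank one errors, up to terms of order $d\ge3$ in the distance from $N_0$. For $\mathcal H$ and the rank one tensor $a\otimes_i\big(\sqrt{1-\|y_i\|^2}\,e(\theta_i)+y_i\big)$, with $y_i\perp e_1,e_2$, this error is
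$$\|\mathcal H\|^2+a^2-2a\cos(\theta_1+\dots+\theta_k)\prod_{i>k}\cos\theta_i\prod_{i\in[d]}\sqrt{1-\|y_i\|^2}.$$
Its Hessian is positive definite normal to $\mathcal M$. The summands $e_s^{\otimes d}$ give nondegenerate minima.

By Taylor's formula there are $\rho_0,c,C>0$, independent of small $\varepsilon$, such that
$$F\ge c_\varepsilon+\varepsilon^dE-C\varepsilon^{d-1}\rho+c\rho^2$$
at distance $\rho\le\rho_0$ from $N_\varepsilon$. Here $E$ is evaluated at the nearest point of $N_\varepsilon$. Let $O=\{\rho<\rho_0\}$ and $\gamma=c_\varepsilon+\frac34\eta^2\varepsilon^d$. By (i), $F<\gamma$ somewhere in $O$.

A state in $\overline O$ with $F\le\gamma$ satisfies
$$\rho=O(\varepsilon^{d/2}),\qquad E\le\tfrac34\eta^2+O(\varepsilon^{d-2}).$$
For small $\varepsilon$ it is therefore not on $\partial O$, and $E\le\frac78\eta^2$. The compact set $\{E\le\frac78\eta^2\}$ contains no invariant pair. So for $\varepsilon=0$ the corresponding sums have positive distance from $\mathrm{Sym}_G$. By continuity, the sum of our state is not in $\mathrm{Sym}_G$ when $\varepsilon>0$ is small. $\Box$

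## 6 Best approximations that are not symmetric

In this section $d=3$. Open sets are understood within the space of tensors that have the stated symmetry.

We use the following facts, which go back to Strassen [17]. Let a tensor have $r\times r$ slices $Y_0,\dots,Y_m$ with $Y_0$ invertible. If it has rank at most $r$, then the matrices $Y_kY_0^{-1}$ are simultaneously diagonalizable. Hence they commute, also for limits of such tensors. Conversely, if they commute and some linear combination has $r$ distinct real eigenvalues, then the tensor has rank $r$.

**Theorem 8.** *For every $r\ge2$ there is a nonempty open set of $(r+2)\times(r+2)\times2$ tensors with symmetric slices for which a best rank $r$ approximation exists, and no such approximation has symmetric slices.*

**Proof.** We begin with an auxiliary problem in $\mathbb R^4=\mathbb R^2\oplus\mathbb R^2$. Let $(\sigma_1,\delta_1)=(\frac35,\frac54)$ and $(\sigma_2,\delta_2)=(\frac45,\frac53)$. For $b=1,2$ put
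$$D_b=\delta_b\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad N_b=\delta_b^2\begin{bmatrix}-1-\sigma_b^2&2\sigma_b\\2\sigma_b&-1-\sigma_b^2\end{bmatrix}.$$
Let $D=\operatorname{diag}(D_1,D_2)$, $N=\operatorname{diag}(N_1,N_2-I)$ and $\Sigma=\operatorname{diag}(I,-I)$. For a plane with orthonormal basis $U_0=[u_1,u_2]$ define
$$\Psi(U_0)=\|U_0^\top DU_0\|^2+\operatorname{tr}U_0^\top NU_0.$$
With $\psi(u)=(u^\top Du)^2+u^\top Nu$ we have $\Psi\ge\psi(u_1)+\psi(u_2)$, with equality if $u_1^\top Du_2=0$. For the vector $e(\theta)$ in the $b$-th summand,
$$\psi=-\delta_b^2(\sin2\theta-\sigma_b)^2-(b-1).$$
A $\Sigma$-invariant plane is one of the two summands, or is spanned by one vector from each. In these three cases $\Psi=-\frac98$, $\Psi\le-2$ and $\Psi\le-1$, respectively.

Now choose $\theta_b\in(0,\frac\pi4)$ with $\sin2\theta_b=\sigma_b$, so that $\delta_b\cos2\theta_b=1$. The vectors
$$u_1=\tfrac1{\sqrt7}\big(2e(\theta_1),\ \sqrt3\,e(\theta_2)\big),\qquad u_2=\tfrac1{\sqrt7}\big(2e(\tfrac\pi2-\theta_1),\ -\sqrt3\,e(\tfrac\pi2-\theta_2)\big)$$
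are orthonormal, and $\psi(u_1)=\psi(u_2)=-\frac37$. So $\max\Psi\ge-\frac67$, and no maximizing plane is $\Sigma$-invariant.

At a maximizer, $U_0^\top DU_0$ has two distinct eigenvalues. To see this, note that for all planes and all real $\kappa$,
$$\Psi(U_0)\ge\operatorname{tr}U_0^\top(N+2\kappa D)U_0-2\kappa^2,$$
with equality if $U_0^\top DU_0=\kappa I$. The right side attains its maximum on a $\Sigma$-invariant plane, so it is at most $-1$.

Define
$$A=\operatorname{diag}(\Sigma,2I_{r-2}),\quad B=\operatorname{diag}(\tfrac12N\Sigma,0),\quad C=\operatorname{diag}(D\Sigma,2D'),$$
where $D'=\operatorname{diag}(2,\dots,r-1)$. Let $\tau$ be large, and let $S_1,S_2$ be symmetric and within $\tau^{-2}$ of $\tau A+\tau^{-1}B$ and $C$.

A tensor of rank at most $r$ has slices $UC_kV^\top$, where $U$ and $V$ have $r$ orthonormal columns. The best approximations of this more general form have $C_k=U^\top S_kV$ and maximize
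$$\|C_1\|^2+\|C_2\|^2=\tau^2\|U^\top AV\|^2+2\langle U^\top AV,U^\top BV\rangle+\|U^\top CV\|^2+O(\tau^{-1}).$$
Up to the choice of bases, the first term is maximal exactly for $U=\operatorname{diag}(U_0,I)$ and $V=\operatorname{diag}(\Sigma U_0,I)$. There the next two terms add up to $\Psi(U_0)$ plus a constant. Hence, as $\tau\to\infty$, every limit of maximizers has this form, with $U_0$ maximizing $\Psi$.

Along a sequence converging to such a limit, $\tau C_2C_1^{-1}$ tends to $\operatorname{diag}(U_0^\top DU_0,D')$. This matrix has distinct real eigenvalues, since those of the first block have modulus at most $\frac53$. So for large $\tau$ all these best approximations have rank $r$, and they are precisely the best rank $r$ approximations. The column space and the row space of their first slice are the ranges of $U$ and $V$, and these differ. $\Box$

The application in [5] is to matrices of scalar products, so the case of definite slices is of particular interest. It requires a different construction.

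**Theorem 9.** *For every $r\ge5$ there is a nonempty open set of $r\times r\times r$ tensors with symmetric positive definite slices for which a best rank $r$ approximation exists, and no such approximation has symmetric slices.*

**Proof.** Let $m=r-1\ge4$, and let $u_0,\dots,u_m$ be an orthonormal basis of $\mathbb R^r$ with $u_0=r^{-1/2}(1,\dots,1)^\top$. We first find an $m$-tuple of symmetric matrices whose nearest commuting tuples are not symmetric.

For a tuple $Y=(Y_1,\dots,Y_m)$ put
$$Q(Y)=\sum_{k,l\in[m]}u_k^\top(Y_kY_l-Y_lY_k)u_l,\qquad\beta(Y)=\Big\|\sum_{k\in[m]}Y_ku_k\Big\|^2-\sum_{k,l\in[m]}\langle Y_ku_l,Y_lu_k\rangle.$$
If $Y=A+B$ with $A_k$ symmetric and $B_k$ skew symmetric, then $Q(Y)=\beta(A)-\beta(B)$. By the Cauchy–Schwarz inequality, $\beta(A)\ge-\|A\|^2$.

With $b_{klj}=u_j^\top B_ku_l$ we have
$$\beta(B)=\sum_{j=0}^m\ \sum_{k\ne l}(b_{kkj}b_{llj}-b_{klj}b_{lkj}).$$
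The terms with $j\in\{k,l\}$ vanish by skew symmetry. Put
$$s_0=\sum_kb_{kk0}^2,\qquad s_1=\sum_{j\ge1}\sum_{k\ne j}b_{kkj}^2,\qquad s_2=\sum_{k,l,j\text{ distinct}}b_{klj}^2.$$
Then $\beta(B)\le(m-1)s_0+(m-2)s_1+s_2$ and $\|B\|^2\ge2s_0+2s_1+s_2$. Since $m\ge4$, it follows that $\beta(B)\le\frac{m-1}2\|B\|^2$. Equality holds exactly when $s_1=s_2=0$ and all $b_{kk0}$ agree. These are the multiples of the tuple $B^0$ with $B^0_k=u_0u_k^\top-u_ku_0^\top$. Consequently the quadratic form
$$\Lambda(Y)=\|Y\|^2+\tfrac2{m-1}Q(Y)$$
is positive semidefinite, with kernel $\mathbb RB^0$.

Let $W=I+u_0u_0^\top$ and $Y^*_k=W\operatorname{diag}(u_k)W^{-1}$. These matrices commute, and some linear combination of them has distinct real eigenvalues. Since $\operatorname{diag}(u_k)u_0=u_k/\sqrt r$, we have
$$Y^*=A^*+\tfrac3{4\sqrt r}B^0$$
with $A^*$ symmetric. Define the tuple $S$ by $\langle S,Y\rangle=\Lambda(A^*,Y)$ for all $Y$, where the right side is the bilinear form of $\Lambda$. It vanishes for skew symmetric $Y$, so $S$ is symmetric.

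For commuting $Y$ we have $Q(Y)=0$, and therefore
$$\|S-Y\|^2=\|S\|^2-\Lambda(A^*)+\Lambda(Y-A^*).$$
Thus the nearest commuting tuples are the commuting tuples on the line $A^*+\mathbb RB^0$. The equation $Q=0$ has only two solutions on this line, namely $Y^*$ and its transpose.

Now let $\mathcal T$ have symmetric slices and lie within $\tau^{-1}$ of
$$\tau I\otimes u_0+\sum_{k\in[m]}S_k\otimes u_k.$$
Its slices are $\tau r^{-1/2}I+O(1)$, so they are positive definite for large $\tau$. Let $\sum_{k=0}^mY_k\otimes u_k$ be a nearest point in the closure of the set of tensors of rank at most $r$. Comparison with the rank $r$ tensor $\tau I\otimes u_0+\sum_kY_k^*\otimes u_k$ gives
$$\|Y_0-\tau I\|^2+\|S-Y\|^2\le\|S-Y^*\|^2+O(\tau^{-1}).$$
The matrices $\tau Y_kY_0^{-1}=Y_k+O(\tau^{-1})$ commute. So every limit of $Y$ as $\tau\to\infty$ is $Y^*$ or its transpose. For large $\tau$ the nearest point therefore has rank $r$, and its slices are not all symmetric. $\Box$

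We turn to fully symmetric tensors. We write $uv$ and $uvw$ for the symmetrizations of $u\otimes v$ and $u\otimes v\otimes w$, and compute with them as with polynomials.

Split $\mathbb R^{15}=\mathbb Ra_0\oplus W\oplus W'$ orthogonally, with $\|a_0\|=1$ and $\dim W=\dim W'=7$. In $V=\mathbb Ra_0\oplus W$, a Hadamard matrix of order 8 provides orthonormal bases $e_0=a_0,e_1,\dots,e_7$ and $h_0,\dots,h_7$ with $|e_i^\top h_j|=8^{-1/2}$. Put $b=h_0$, and let $a_1,\dots,a_{14}$ be the vectors $e_1,\dots,e_7,h_1,\dots,h_7$. Define $b'$ and $a_{15},\dots,a_{28}$ in $V'=\mathbb Ra_0\oplus W'$ in the same way. Since $\sum_ie_i^2=\sum_jh_j^2$, we have
$$b^2=\sum_{i=0}^{28}c_ia_i^2,\qquad b'^2=\sum_{i=0}^{28}c_i'a_i^2,\tag{6.1}$$
where $c_0=c_0'=1$ and $c_ic_i'=0$ for $i\ge1$.

**Lemma 10.** *The space $\mathbf L=\{\sum_{i=0}^{28}\ell_ia_i^2:\ell_i\in\mathbb R^{15}\}$ has dimension $29\cdot15=435$, and $a_0bb'\notin\mathbf L$.*

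**Proof.** We first show that
$$\sum_{i=0}^{14}\ell_ia_i^2=0\ \text{ with all }\ell_i\in V\quad\text{implies}\quad\ell_0=\dots=\ell_{14}=0.\tag{6.2}$$
Write the relation as $\sum_ip_ie_i^2=\sum_jq_jh_j^2$ with $q_0=0$. Subtract the mean of the $q_j$ from all $p_i$ and $q_j$. The relation persists, and now $\sum_jq_j=0$. Call its two sides $\mathcal C$. We use
$$3\langle pe^2,qh^2\rangle=(p^\top q)(e^\top h)^2+2(e^\top h)(p^\top h)(e^\top q).$$
Let $\|p\|^2=\sum_i\|p_i\|^2$ and $\|q\|^2=\sum_j\|q_j\|^2$. Pairing each side with itself gives $3\|\mathcal C\|^2\ge\max(\|p\|^2,\|q\|^2)$. Pairing the two sides gives
$$3\|\mathcal C\|^2=2\sum_{i,j}(e_i^\top h_j)(p_i^\top h_j)(e_i^\top q_j)\le\frac2{\sqrt8}\|p\|\,\|q\|.$$
Hence $p=q=0$. So the original coefficients were all equal to $q_0=0$, which proves (6.2).

Let $\bar a_i$ be the projection of $a_i$ onto $W$. The squares $\bar a_1^2,\dots,\bar a_{14}^2$ are linearly independent. Indeed, $\sum_i\gamma_i\bar a_i^2=0$ implies $\sum_i\gamma_ia_i^2=a_0\ell$ for some $\ell\in V$. After multiplication by $a_0$, (6.2) shows that all $\gamma_i$ vanish.

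Now suppose that $\sum_{i=0}^{28}\ell_ia_i^2=\gamma a_0bb'$. The terms of degree two in $W$ and one in $W'$ show that $\ell_1,\dots,\ell_{14}\in V$. Likewise $\ell_{15},\dots,\ell_{28}\in V'$. Then no term on the left involves both $W$ and $W'$, so $\gamma=0$. Projecting onto $V$ and using (6.2) gives $\ell_1=\dots=\ell_{14}=0$. In the same way $\ell_{15}=\dots=\ell_{28}=0$, and finally $\ell_0=0$. $\Box$

**Theorem 11.** *There is a nonempty open set of symmetric $15\times15\times15$ tensors $\mathcal T$ for which*
$$\inf\Big\|\mathcal T-\sum_{s=1}^{29}x_s\otimes y_s\otimes z_s\Big\|<\inf\Big\|\mathcal T-\sum_{s=1}^{29}x_s\otimes x_s\otimes x_s\Big\|.$$

**Proof.** Both sides are continuous in $\mathcal T$, so one example suffices. Let $\mathbf W$ be the set of sums of 29 cubes, a semialgebraic set of dimension at most 435. Put $\mathcal T_0=\sum_ia_i^3$ and
$$\Gamma=\{(t,(\mathcal S-\mathcal T_0)/t):t>0,\ \mathcal S\in\mathbf W\},\qquad\mathbf C=\{\mathcal V:(0,\mathcal V)\in\overline\Gamma\}.$$
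By (2.3), $\dim\mathbf C\le435$. By (2.3) again, the closure of $\mathbf C\setminus\mathbf L$ meets $\mathbf L$ in a set of dimension less than 435. So Lemma 10 yields a point $\mathcal P=3\sum_i\eta_ia_i^2\in\mathbf L$ near which $\mathbf C$ is contained in $\mathbf L$.

For every sufficiently small symmetric $\mathcal R\perp\mathbf L$, the distance from $\mathcal P+\mathcal R$ to $\mathbf C$ is then at least $\|\mathcal R\|$. For $\mathcal T_t=\mathcal T_0+t(\mathcal P+\mathcal R)$, the definition of $\mathbf C$ gives
$$\liminf_{t\downarrow0}\ t^{-1}\operatorname{dist}(\mathcal T_t,\mathbf W)\ge\|\mathcal R\|.\tag{6.3}$$

We now do better with nonsymmetric terms. Put $\xi_i=c_ib+c_i'b'$. By (6.1),
$$\sum_i\xi_i\otimes a_i\otimes a_i=b^3+b'^3=\sum_ia_i\otimes\xi_i\otimes a_i.\tag{6.4}$$
Let $\mathcal N=\sum_i\xi_i\otimes\xi_i\otimes a_i$. By (6.1), its symmetrization is congruent to $2a_0bb'$ modulo $\mathbf L$. By Lemma 10 we can therefore choose $\mathcal R$ above with $\langle\mathcal R,\mathcal N\rangle<0$. Fix $s>0$ with $\|\mathcal R+s\mathcal N\|<\|\mathcal R\|$.

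Put $z_i=a_i+t\eta_i$. By (6.4) the terms of order $\sqrt t$ cancel in
$$\sum_{i=0}^{28}(z_i+\sqrt{st}\,\xi_i)\otimes(z_i-\sqrt{st}\,\xi_i)\otimes z_i=\mathcal T_0+t(\mathcal P-s\mathcal N)+O(t^{3/2}).$$
The distance of this tensor from $\mathcal T_t$ is $t\|\mathcal R+s\mathcal N\|+O(t^{3/2})$. In view of (6.3), $\mathcal T_t$ is an example for small $t>0$. $\Box$

Unlike Theorems 8 and 9, Theorem 11 does not assert that the infima are attained.

## 7 Conclusions

For rank one approximation, ALS recovers the symmetry of almost every symmetric or partially symmetric tensor from almost every starting point. This proves the behavior of ALS observed in [9], and the rank one case of the conjecture of Carroll and Chang in its almost everywhere form. For every higher rank the conjecture fails on open sets, and imposing symmetry on the terms can strictly increase the optimal error.

Two questions remain open. The first is whether, for *every* symmetric tensor, almost all ALS limits are of one of the two kinds in Theorem 6. Second order information does not decide this: for the $3\times3\times3$ tensor of the permanent, $(e_1,e_2,e_3)$ is a second order point of neither kind. The second is to find the smallest ranks for which Theorems 9 and 11 hold.

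## References

[1] S. Banach, Über homogene Polynome in $(L^2)$, *Studia Math.* 7 (1938), 36–44.

[2] M. Bennani Dosse and J. M. F. ten Berge, The assumption of proportional components when Candecomp is applied to symmetric matrices in the context of Indscal, *Psychometrika* 73 (2008), 303–307.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[4] D. Carando and J. T. Rodríguez, Symmetric multilinear forms on Hilbert spaces: where do they attain their norm?, *Linear Algebra Appl.* 563 (2019), 178–192.

[5] J. D. Carroll and J.-J. Chang, Analysis of individual differences in multidimensional scaling via an N-way generalization of "Eckart–Young" decomposition, *Psychometrika* 35 (1970), 283–319.

[6] P. Comon, G. Golub, L.-H. Lim and B. Mourrain, Symmetric tensors and symmetric tensor rank, *SIAM J. Matrix Anal. Appl.* 30 (2008), 1254–1279.

[7] L. De Lathauwer, B. De Moor and J. Vandewalle, On the best rank-1 and rank-$(R_1,\dots,R_N)$ approximation of higher-order tensors, *SIAM J. Matrix Anal. Appl.* 21 (2000), 1324–1342.

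[8] S. Friedland, Best rank one approximation of real symmetric tensors can be chosen symmetric, *Front. Math. China* 8 (2013), 19–40.

[9] S. Friedland, V. Mehrmann, R. Pajarola and S. K. Suter, On best rank one approximation of tensors, *Numer. Linear Algebra Appl.* 20 (2013), 942–955.

[10] S. Friedland and G. Ottaviani, The number of singular vector tuples and uniqueness of best rank one approximation of tensors, *Found. Comput. Math.* 14 (2014), 1209–1242.

[11] S. Friedland and M. Stawiska, Best approximation on semi-algebraic sets and $k$-border rank approximation of symmetric tensors, arXiv:1311.1561.

[12] Y. Guan, M. T. Chu and D. Chu, SVD-based algorithms for the best rank-1 approximation of a symmetric tensor, *SIAM J. Matrix Anal. Appl.* 39 (2018), 1095–1115.

[13] S. Hu and G. Li, Convergence rate analysis for the higher order power method in best rank one approximations of tensors, *Numer. Math.* 140 (2018), 993–1031.

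[14] T. G. Kolda, Numerical optimization for symmetric tensor decomposition, *Math. Program.* 151 (2015), 225–248.

[15] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points, *Math. Program.* 176 (2019), 311–337.

[16] Y. Shitov, A counterexample to Comon's conjecture, *SIAM J. Appl. Algebra Geom.* 2 (2018), 428–443.

[17] V. Strassen, Rank and optimal computation of generic tensors, *Linear Algebra Appl.* 52/53 (1983), 645–685.

[18] J. M. F. ten Berge and H. A. L. Kiers, Some clarifications of the CANDECOMP algorithm applied to INDSCAL, *Psychometrika* 56 (1991), 317–326.

[19] J. M. F. ten Berge, A. Stegeman and M. Bennani Dosse, The Carroll and Chang conjecture of equal Indscal components when Candecomp/Parafac gives perfect fit, *Linear Algebra Appl.* 430 (2009), 818–829.

[20] A. Uschmajew, A new convergence proof for the higher-order power method and generalizations, *Pac. J. Optim.* 11 (2015), 309–321.

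[21] K. Wang and A. Seigal, Lower bounds on the rank and symmetric rank of real tensors, *J. Symbolic Comput.* 118 (2023), 69–92.

## Appendix: Remarks on strict saddle points

In this appendix we prove Proposition 2. For maps with a nonsingular derivative, such statements follow from the stable manifold theorem, see [15]. The derivative of $\Phi$ is singular everywhere, since $\Phi$ does not depend on $x_1$. We therefore combine the classical invariant cone argument with the stabilization of the ranks of $D\Phi^k$.

Without the normalizations, $k$ sweeps define a polynomial map $X\mapsto Y=(y_1,\dots,y_d)$, in which each $y_i$ is homogeneous in each $x_j$. On $\Omega$, the rank of $D\Phi^k$ equals that of the polynomial matrix
$$\operatorname{diag}\big(\|y_i\|^2I-y_iy_i^\top\big)\,DY(X).$$
Since $\mathrm S(\mathbf m)$ is a connected analytic manifold, the maximal rank $\varrho_k$ of $D\Phi^k$ is attained almost everywhere. Let $\Omega'\subset\Omega$ be the set of full measure on which it is attained for all $k$. The sequence $\varrho_k$ is nonincreasing, so it has a constant value $\varrho$ for $k\ge k_0$.

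Let $X_*$ be a strict saddle. We use local coordinates centered at $X_*$, and put $K=D\Phi(X_*)$. Decompose vectors as $v=v_1+v_2$, according to the eigenvalues of $K$ of modulus at most $1$ and greater than $1$. The second subspace is nonzero by Lemma 1. There are norms on the two subspaces and numbers $1<a<b$ such that
$$|Kv_1|\le a|v_1|,\qquad|Kv_2|\ge b|v_2|.$$
Put $|v|=\max(|v_1|,|v_2|)$, and let $\mathcal K$ be the open cone $\{|v_2|>|v_1|\}$. Fix $0<\delta<(b-a)/2$. Every matrix within $\delta$ of $K$ in the operator norm maps $\mathcal K$ into itself, and expands its vectors by a factor of at least $b-\delta>1$.

Choose a ball $O$ around $X_*$ on which $D\Phi$ is within $\delta$ of $K$. Let $Z$ be the Borel set of points whose whole forward orbit lies in $O$. Averaging $D\Phi$ along segments shows that
$$p-q\notin\mathcal K\quad\text{for all }p,q\in Z,\tag{A.1}$$
since otherwise $\Phi^k(p)-\Phi^k(q)$ would be unbounded.

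We claim that $\Phi^{-k}(Z)$ is a null set for every $k$. Let $X\in\Omega'$ with $p=\Phi^k(X)\in Z$. By the chain rule,
$$\operatorname{range}D\Phi^{k+k_0}(X)\subseteq\operatorname{range}D\Phi^{k_0}(p).$$
The left side has dimension $\varrho$ and the right side has dimension at most $\varrho$, so they are equal. The right side meets $\mathcal K$, because the orbit of $p$ stays in $O$. Hence $D\Phi^{k+k_0}(X)v\in\mathcal K$ for some tangent vector $v$.

Take a small convex coordinate neighborhood of $X$. For $X'$ in it, $D\Phi^{k+k_0}(X')v$ stays in a fixed ball contained in $\mathcal K$. So two distinct points of the neighborhood on a line parallel to $v$ have images under $\Phi^{k+k_0}$ that differ by a vector of $\mathcal K$. By (A.1) and $\Phi(Z)\subseteq Z$, each such line meets $\Phi^{-k}(Z)$ at most once. By Fubini's theorem, $\Phi^{-k}(Z)$ is null in this neighborhood. Countably many such neighborhoods cover $\Omega'\cap\Phi^{-k}(Z)$, which proves the claim.

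Finally, countably many of the balls $O$ cover all strict saddles. An orbit that converges to a strict saddle eventually stays in one of them. Its starting point therefore lies in one of countably many null sets $\Phi^{-k}(Z)$. Every other orbit in $\Omega$ converges, by [20], to a second order point. $\Box$
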